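\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2cm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Cond}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\GG}{\mathcal G}
\newcommand{\X}{\mathcal X}
\newcommand{\one}{\mathbf 1}
\newcommand{\nn}{\mathbf n}
\newcommand{\mm}{\mathfrak m}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\loc}{loc}
\DeclareMathOperator{\Ent}{Ent}

\title[Strong central limit theorem of type B]{Strong central limit theorem for Jordan--Wigner matrices of type B}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
The central limit theorems of Speicher and Ejsmont compute the vacuum moments of sums of Jordan--Wigner matrices with random commutation coefficients. We determine the asymptotic operator norm of every $*$-polynomial in such sums, for independent, unimodular, nondegenerate coefficients with real means. In general this is not the norm of the vacuum limit. Every basis vector is the vacuum of a central limit theorem of its own, and almost surely the norm is asymptotically the supremum over all Fock representations obtained in this way. For Ejsmont's matrices of type B with sign coefficients we describe these representations by an entropy inequality. We also give a self-adjoint matrix model for the $(\alpha,q)$-Gaussian operators and find its norm limit. Finally, we show that the spectrum of Parisi's hypercube model with any flux $0<\phi<\pi$ converges to the support of the $q$-Gaussian law, $q=\cos\phi$.
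\end{abstract}
\maketitle

\section{Introduction}

\subsection{The Gaussian variables of type B}\label{sub:typeB}
Let $\alpha,q\in(-1,1)$, and consider the complexification of a real Hilbert space, equipped with a self-adjoint involution $x\mapsto\bar x$. Bo\.zejko, Ejsmont and Hasebe \cite{BEH15} constructed a Fock space with vacuum $\Omega$, number operator $\mathcal N$, and bounded operators $b(x)$ such that $b(x)\Omega=0$ and
\begin{equation}\label{eq:BEH}
b(x)b^*(y)-q\,b^*(y)b(x)=\langle x,y\rangle+\alpha\langle x,\bar y\rangle\,q^{2\mathcal N}.
\end{equation}
The sums $G_{\alpha,q}(x)=b(x)+b^*(x)$ are the \emph{Gaussian operators of type B}.

Given $t\in[-1,1]^d$, choose real orthonormal vectors $e_1,\dots,e_d$ with $\langle e_a,\bar e_b\rangle=t_a\delta_{ab}$; this is possible in dimension $2d$. We write $G^t=(G^t_1,\dots,G^t_d)$ for the operators $G_{\alpha,q}(e_a)$ restricted to the closed span of $\Omega$ and the tensors in $e_1,\dots,e_d$. The family $G^0$ is the $q$-Gaussian family of \cite{BS91}.

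\subsection{Distribution and spectrum}
Ejsmont \cite{E17} introduced two normalized sums $S_N,S_N'$ of random Jordan--Wigner matrices of size $2^N$. He proved that the vacuum moments of the non-self-adjoint matrix $S_N+S_N^*+S_N'$ tend to those of a Gaussian operator of type B. Vacuum moments involve only one of the $2^N$ basis vectors and its neighbours. In order to know the spectra of the matrices, or the $C^*$-algebra which they approximate, one needs the norms of polynomials in them. Convergence of all these norms is called \emph{strong convergence}. For GUE matrices it was established by Haagerup and Thorbj\o rnsen \cite{HT05}.

In the present situation the vacuum limit cannot be the strong limit. The vacuum limit of $S_N$ is a $q$-creation operator $L^*$, for which $LL^*$ is invertible and $L^*L$ is not, whereas $S_N^*S_N$ and $S_NS_N^*$ have the same spectrum. The normalized trace does not give the right answer either; see Remark \ref{rem:outliers}. So the limit object has to be found first.

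\subsection{Noncommutative central limit theorems}
Random commutation signs were introduced by Speicher \cite{S92}. Biane \cite{Bi97} realized them by Jordan--Wigner matrices in his proof of hypercontractivity, and Nou \cite{N06} used them to approximate $q$-Araki--Woods algebras. Further models are due to \'Sniady \cite{S01}, Blitvi\'c \cite{B14}, and Blitvi\'c and Ejsmont \cite{BE18}. With complex phases in place of signs one obtains Parisi's model of a particle on a hypercube in a random magnetic field \cite{P94,JV20}. The limit theorems in these papers concern moments.

Strongly convergent models for $q$-Gaussian families were recently constructed by Caspers and Chen \cite{CC26} for $|q|<\sqrt2-1$, and by Davis \cite{D26} for all $|q|<1$. They use other matrices, built from Gaussian ensembles, and their strong limit is the tracial limit. Related norm bounds under general commutation relations appear in \cite{BKNPW26}. In the opposite direction, Shlyakhtenko \cite{Sh26} showed that vacuum vectors prevent matrices with fermionic entries from converging strongly to their tracial limit. We meet an obstruction of this kind, and prove that for Jordan--Wigner matrices it is the only one.

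\subsection{Goal and overview of the paper}
The basis vectors are the vertices of the hypercube $\{0,1\}^N$. Near any vertex $y$ the sums of Jordan--Wigner matrices look like operators on a Fock space, whose parameter $\theta(y)$ is explicit. Our main result, Theorem \ref{th:main}, assumes that the coefficients are independent, unimodular and nondegenerate, with real means. It states that almost surely, whenever the set of all $\theta(y)$ converges to a set $\Theta$, every $*$-polynomial $p$ satisfies
\[
\|p(S)\|\longrightarrow\sup_{\theta\in\Theta}\|p\|_\theta,
\]
where $\|p\|_\theta$ is the norm in the Fock representation with parameter $\theta$. We make the limit explicit in three cases.
\begin{itemize}
\item For the matrices of \cite{E17} with sign coefficients and constant $\Psi_i$, the set $\Theta$ consists of a region cut out by an entropy inequality and a sequence of exceptional points (Corollary \ref{cor:E}).
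\item A symmetric variant is a self-adjoint model of the Gaussian operators of type B. Its norms tend to $\sup_t\|p(G^t)\|$ (Corollary \ref{cor:B}).
\item For one family of Jordan--Wigner matrices with arbitrary i.i.d.\ phases of mean $q\in(-1,1)$, the limit is a family of generalized $q$-circular systems. This gives the limiting spectrum, and so the ground state energy, of Parisi's hypercube (Corollary \ref{cor:P}).
\end{itemize}

Section 2 introduces the matrices and the limiting relations. In Section 3 we prove a deterministic version of the theorem. It rests on two facts: spectrum beyond the predicted edge would produce a vector concentrated in a Hamming ball of radius much smaller than $N^{0.95}$, and balls of radius $N^{0.95}$ carry no such spectrum. In Section 4 we verify the deterministic assumptions for random coefficients.

Several ideas are borrowed. Approximate commutation relations are combined with an ultraproduct as in \cite{CC26}. Lemma \ref{lem:SW} uses the Schrieffer--Wolff transformation \cite{SW66}. Proposition \ref{prop:multi} combines an induction on scales in the spirit of \cite{FS83} with a spectral form of the layered induction of \cite{ABKU99}.

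\section{Preliminaries}

\subsection{The hypercube and the matrices}
We write $|x\rangle$, $x\in\{0,1\}^N$, for the standard basis of $(\mathbb C^2)^{\otimes N}$. The Hamming distance is $|x-y|$, the closed ball is $B(y,r)$, and $\one_B$ is the coordinate projection onto a set $B$. A matrix has \emph{range} at most $k$ if its $(x,y)$ entry vanishes for $|x-y|>k$. Put $J_i|x\rangle=(-1)^{x_i}|x\rangle$. A matrix \emph{preserves the coordinate $i$} if it commutes with $J_i$.

The Hilbert--Schmidt norm $\|\cdot\|_2$ is not normalized. Spectral projections are written $\one[Y>\lambda]$. For a projection $P$ let
\[
\loc_r(P)=\max_y\|P\one_{B(y,r)}\|.
\]
Suppose that $Y=Y^*$ has range at most $k$ and $\|\one_{B(y,r)}Y\one_{B(y,r)}\|\le\omega<\lambda$. Then $\|Y^j\one_{B(y,r/2)}\|\le\omega^j$ for $jk\le r/2$, and hence
\begin{equation}\label{eq:decay}
\big\|\one[Y>\lambda]\,\one_{B(y,r/2)}\big\|\le(\omega/\lambda)^{\lfloor r/(2k)\rfloor}.
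\end{equation}

Fix integers $d,m\ge1$. Let $N=dn$, and split the set of \emph{sites} $[N]=\{1,\dots,N\}$ into blocks $I_1,\dots,I_d$ of size $n$. For $i\ne j$ and $\sigma\in[m]$ let $Q(i,j)=\overline{Q(j,i)}$ and $\kappa_\sigma(i,j)$ be complex numbers of modulus one. Define
\begin{gather*}
T_i|x\rangle=(1-x_i)\prod_{j<i}Q(i,j)^{x_j}\,|x^i\rangle,\qquad
K_i^\sigma|x\rangle=\prod_{j\ne i}\kappa_\sigma(i,j)^{x_j}\,|x\rangle,\\
T_i^\sigma=T_iK_i^\sigma,\qquad S_a^\sigma=\frac1{\sqrt n}\sum_{i\in I_a}T_i^\sigma,
\end{gather*}
where $x^i$ is $x$ with the $i$-th coordinate flipped. For $i\neq j$ we have
\begin{equation}\label{eq:comm}
T_i^\sigma T_j^\tau=Q_{\sigma\tau}(i,j)\,T_j^\tau T_i^\sigma,\qquad
T_i^{\sigma*}T_j^\tau=\overline{Q_{\sigma\tau}(i,j)}\,T_j^\tau T_i^{\sigma*},
\end{equation}
with $Q_{\sigma\tau}(i,j)=Q(i,j)\kappa_\sigma(i,j)\overline{\kappa_\tau(j,i)}$. A $*$-polynomial in the matrices $S_a^\sigma$ is written $p(S)$.

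We use two kinds of conjugation by diagonal unitaries.
\begin{itemize}
\item[(G1)] Conjugation by $\overline{Q(i,j)}^{\,x_ix_j}$, $j<i$, moves the phase of the pair $\{i,j\}$ from $T_i$ to $T_j$. So the sites may be put in any order in the definition of the $T_i$.
\item[(G2)] Conjugation by $\prod_iz_i^{x_i}$, $|z_i|=1$, multiplies $T_i^\sigma$ by $z_i$. By convexity, $\|\sum_iz_iT_i^\sigma\|\le\max_i|z_i|\,\|\sum_iT_i^\sigma\|$ for all complex $z_i$.
\end{itemize}

\subsection{Notation relative to a vertex}
Fix a vertex $y$. Put $c_i^\sigma=T_i^{\sigma*}$ if $y_i=0$, and $c_i^\sigma=T_i^\sigma$ if $y_i=1$. These operators lower the distance from $y$ by one, and $\nn_i=c_i^{\sigma*}c_i^\sigma$ is the projection onto $\{x:x_i\ne y_i\}$. For $\mu=(a,s,\sigma)\in[d]\times\{0,1\}\times[m]$ let
\[
U_\mu=\{i\in I_a:y_i=s\},\qquad f_\mu=\frac{|U_\mu|}n,\qquad L_\mu=\frac1{\sqrt n}\sum_{i\in U_\mu}c_i^\sigma .
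\]
Then
\begin{equation}\label{eq:SL}
S_a^\sigma=L_{a,0,\sigma}^*+L_{a,1,\sigma}.
\end{equation}
For $\mu=(a,s,\sigma)$ and $\nu=(a,s,\tau)$ with $\sigma\ne\tau$ define the diagonal matrix
\[
t_{\mu\nu}=\frac1n\sum_{i\in U_\mu}\big(K_i^{\sigma*}K_i^\tau\big)^{1-2s},
\]
and put $t_{\mu\nu}=0$ for all other pairs. With $h_{\mu\nu}=\langle y|t_{\mu\nu}|y\rangle$, the \emph{parameter} of $y$ is $\theta(y)=(f,h)$. The sets
\[
\Theta_N=\{\theta(y):y\in\{0,1\}^N\}
\]
lie in a fixed compact set. Thus every subsequence has a further subsequence which converges in the Hausdorff metric.

\subsection{The limiting relations}
Let $\mu,\nu,\mu'$ run over a finite set. Let $(q_{\mu\nu})$ and $(k_{\mu\nu})$ be symmetric matrices with entries in $(-1,1)$, and let $f_\mu\ge0$. We consider bounded operators $L_\mu$, and mutually commuting operators $t_{\mu\nu}=t_{\nu\mu}^*$, such that
\begin{equation}\label{eq:rel}
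L_\mu L_\nu^*-q_{\mu\nu}L_\nu^*L_\mu=\delta_{\mu\nu}f_\mu+t_{\mu\nu},\qquad
t_{\mu\nu}L_{\mu'}^*=k_{\mu\nu}L_{\mu'}^*t_{\mu\nu}.
\end{equation}
Relation \eqref{eq:BEH} is of this form, with $k_{\mu\nu}=q^2$.

A \emph{Fock representation with parameter} $\theta=(f,h)$ is one with a cyclic unit vector $\Omega$ such that $L_\mu\Omega=0$ and $t_{\mu\nu}\Omega=h_{\mu\nu}\Omega$. By \eqref{eq:rel}, any word can be \emph{normally ordered}, with the $L_\mu^*$ on the left, the $t_{\mu\nu}$ in the middle and the $L_\mu$ on the right. So a Fock representation is unique if it exists. We denote the norm in it by $\|\cdot\|_\theta$.

We first treat the case $t=0$. For constant $q_{\mu\nu}=q$ with $|q|<\sqrt2-1$ the next lemma is in \cite{JSW94}. We need the whole range, so we include a proof.

\begin{Lem}\label{lem:CCR}
Let bounded operators on a Hilbert space $\K$ satisfy $L_\mu L_\nu^*-q_{\mu\nu}L_\nu^*L_\mu=\delta_{\mu\nu}$. Then the norm of every $*$-polynomial in them is at most its norm $\|\cdot\|_F$ in the Fock representation.
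\end{Lem}

\begin{proof}
Let $D$ be the number of indices, and choose $\rho\in(0,1)$ with $|q_{\mu\nu}|\le\rho$. The Fock representation acts on $\bigoplus_kH_k$, where $H_k$ is spanned by the words of length $k$ and $L_\mu^*$ prefixes the letter $\mu$. The inner product of two words is the sum, over the permutations carrying one to the other, of the product of the $q_{\mu\nu}$ over the inverted pairs. Its Gram matrix $P_k$ is strictly positive \cite{BS94}. Words with different multisets of letters are orthogonal, and the reversal of words is unitary.

The adjoint of the concatenation $H_k\otimes H_l\to H_{k+l}$ is
\[
\Delta_{k,l}w=\sum_{|I|=k}q_w(I)\,w_I\otimes w_{I^c},\qquad q_w(I)=\prod_{i\in I,\ j\notin I,\ j<i}q_{w_iw_j}.
\]
We have $P_{k+l}=(P_k\otimes P_l)\Delta_{k,l}$, and the undeformed norm of $\Delta_{k,l}$ is at most $C_\rho=\prod_{j\ge1}(1-\rho^j)^{-1}$. Hence $P_{k+l}^2\le C_\rho^2(P_k\otimes P_l)^2$. Taking square roots gives $\|\Delta_{k,l}\|^2\le C_\rho$ in the deformed norms, as in \cite{Bo99}.

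\smallskip\noindent\emph{Step 1.} Write $L^*(w)=L_{w_1}^*\cdots L_{w_k}^*$, and define $\Gamma_k:H_k\otimes\K\to\K$ by $\Gamma_k(w\otimes\zeta)=L^*(w)\zeta$. We claim that $\sup_k\|\Gamma_k\|<\infty$. For words $v,w$ of length $k$, move the annihilators in $L^*(v)^*L^*(w)$ to the right one at a time. If $I,I'$ denote the sets of contracted positions, we get
\[
L^*(v)^*L^*(w)=\sum_{|I|=|I'|}q_v(I)q_w(I')\langle v_I,w_{I'}\rangle
\Big(\prod_{i\notin I,\ i'\notin I'}q_{v_iw_{i'}}\Big)L^*(w_{I'^c})L^*(v_{I^c})^*.
\]
Grouping the terms by $j=k-|I|$, this reads
\[
\Gamma_k^*\Gamma_k=\sum_{j=0}^k(\Delta_{k-j,j}\otimes1)^*(1\otimes M_j)(\Delta_{k-j,j}\otimes1)
\]
for certain operators $M_j$ on $H_j\otimes\K$. Take an orthonormal basis of $H_j$ in which each vector has a definite multiset of letters. The $(\xi,\xi')$ entry of $M_j$ is $L^*(\xi')L^*(\xi)^*$ times a product of $j^2$ numbers $q_{\mu\nu}$. Therefore
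\[
\|\Gamma_k\|^2\le C_\rho\sum_{j\le k}D^j\rho^{j^2}\|\Gamma_j\|^2 .
\]
Choose $j_0$ with $C_\rho\sum_{j>j_0}D^j\rho^{j^2}\le\frac12$. Then $\max_{k\le l}\|\Gamma_k\|^2\le2C_\rho\sum_{j\le j_0}D^j\|\Gamma_j\|^2$ for every $l$, which proves the claim.

\smallskip\noindent\emph{Step 2.} Call a polynomial \emph{balanced} if each of its monomials has as many creators as annihilators. A balanced $x$ of degree at most $2l$ has the normally ordered form $\sum_{k\le l}\Gamma_k(x_k\otimes1)\Gamma_k^*$, where the operators $x_k$ on $H_k$ do not depend on the representation. We bound them by $\|x\|_F$.

Let $s_j$ reverse a word $w$ of length $j$ and multiply it by $(-1)^j\prod_{i<i'}q_{w_iw_{i'}}$. Then $\|s_j\|\le\rho^{j(j-1)/2}$. In the Fock representation $\sum_j\Gamma_j(s_j\otimes1)\Gamma_j^*$ is the projection $P_\Omega$ onto the vacuum. Indeed, it sends a nonempty word $w$ to
\[
\sum_I(-1)^{|I|}\Big(\prod_{i\in I}\prod_{j<i}q_{w_iw_j}\Big)(w_I)^{\rm rev}\,w_{I^c},
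\]
and the terms $I$ and $I\cup\{1\}$ cancel for $1\notin I$.

Let $x^{(k)}$ be the restriction of $x$ to $H_k$. On finite vectors $x=\sum_k\Gamma_k(x^{(k)}\otimes P_\Omega)\Gamma_k^*$. We insert the series for $P_\Omega$. The coefficients of a normally ordered series are determined, inductively in $k$, by its restrictions to the spaces $H_k$. Hence
\[
x_k=\sum_{j\le k}\Delta_{k-j,j}^*\big(x^{(k-j)}\otimes s_j\big)\Delta_{k-j,j},\qquad\text{so}\qquad\|x_k\|\le C\|x\|_F .
\]
By Step 1, $\|x\|\le C'(l+1)\|x\|_F$ on $\K$. Applying this to $(x^*x)^j$ and letting $j\to\infty$ gives $\|x\|\le\|x\|_F$.

\smallskip\noindent\emph{Step 3.} The relations imply $\|L_\mu\|^2\le(1-\rho)^{-1}$, so they have a universal $C^*$-algebra. The kernel of its Fock representation is invariant under the circle action $L_\mu\mapsto zL_\mu$. By Step 2 the kernel contains no nonzero fixed element. Averaging a positive element over the circle shows that the kernel is zero.
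\end{proof}

\begin{Prop}\label{prop:Wold}
Let bounded operators satisfy \eqref{eq:rel}, and let $\Sigma$ be the joint spectrum of the $t_{\mu\nu}$. Suppose that the Fock representation with parameter $(f,h)$ exists for all $h\in\Sigma$. Then $\|p\|\le\sup_{h\in\Sigma}\|p\|_{(f,h)}$ for every $*$-polynomial $p$ in the $L_\mu$.
\end{Prop}

\begin{proof}
Let $\Lambda$ be the supremum. Put $\K_0=\bigcap_\mu\ker L_\mu$, and let $\K_1$ be the closed span of the spaces $L^*(w)\K_0$. Since $L_{\mu'}t_{\mu\nu}=k_{\mu\nu}t_{\mu\nu}L_{\mu'}$, the space $\K_0$ reduces the $t_{\mu\nu}$, and $\K_1$ reduces all the operators.

Let $\zeta=\sum_jg_j\zeta_j$ with polynomials $g_j$ and vectors $\zeta_j\in\K_0$. Normal ordering gives
\[
\Lambda^2\|\zeta\|^2-\|p\zeta\|^2=\sum_{j,l}\langle\zeta_j,\varphi_{jl}(t)\zeta_l\rangle .
\]
Here $\varphi_{jl}$ is a commutative polynomial, and $\varphi_{jl}(h)$ is the vacuum expectation of $g_j^*(\Lambda^2-p^*p)g_l$ for the parameter $(f,h)$. The matrix $(\varphi_{jl}(h))$ is positive for $h\in\Sigma$. By the spectral theorem, $\|p\|\le\Lambda$ on $\K_1$.

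Let $t$ be the restriction of some $t_{\mu\nu}$ to $\K_1^\perp$, and suppose that $t\ne0$. Choose $c$ with $|k_{\mu\nu}|\,\|t\|<c<\|t\|$, and a unit vector $\zeta$ in the range of $\one[|t|>c]$. For every $j$ we can write $\zeta=t^j\zeta_j$ with $\|\zeta_j\|\le c^{-j}$. Then $L_{\mu'}\zeta=k_{\mu\nu}^jt^jL_{\mu'}\zeta_j\to0$, so $\zeta\in\K_0$, a contradiction.

Thus all $t_{\mu\nu}$ vanish on $\K_1^\perp$, and $0\in\Sigma$ if this space is nonzero. If $f_\mu=0$, then $L_\mu L_\mu^*=q_{\mu\mu}L_\mu^*L_\mu$ forces $L_\mu=0$ on it. Lemma \ref{lem:CCR}, applied to the remaining operators $f_\mu^{-1/2}L_\mu$, gives $\|p\|\le\|p\|_{(f,0)}$ on $\K_1^\perp$.
\end{proof}

\section{Strong CLT of type B}

In this section the coefficients are deterministic. Fix numbers $q_{\sigma\tau}=q_{\tau\sigma}$ and $k_{\sigma\tau}=k_{\tau\sigma}$ in $(-1,1)$, with $k_{\sigma\sigma}=0$. For $\mu=(a,s,\sigma)$ and $\nu=(b,s',\tau)$ we put $q_{\mu\nu}=q_{\sigma\tau}$ and $k_{\mu\nu}=k_{\sigma\tau}$ in \eqref{eq:rel}. A polynomial in the $S_a^\sigma$ is evaluated in a Fock representation by means of \eqref{eq:SL}. Matrices defined only for $i\neq j$ have zero diagonal. Throughout,
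\[
R=N^{0.95}.
\]

\begin{Cond}\label{as:det}
The following conditions hold as $N\to\infty$.
\begin{enumerate}
\item[(a)] (averaging) For $\sigma\ne\tau$, the $N\times N$ matrix $\big(\overline{\kappa_\sigma(i,j)}\kappa_\tau(i,j)-k_{\sigma\tau}\big)$ has norm $O(\sqrt N)$.
\item[(b)] (a priori bound) $\|S_a^\sigma\|=O(N^\e)$ for every $\e>0$.
\item[(c)] (commutation relation) Let $M$ be the matrix $(Q_{\sigma\tau}(i,j)-q_{\sigma\tau})$ or its complex conjugate. For a vertex $y$ and disjoint sets $U,U'\subset[N]$ put
\[
\Phi(y,U,U')=\sum_{i\in U,\ j\in U'}M_{ij}\,c_j^{\tau*}c_i^\sigma .
\]
Then $\|\Phi(y,U,U')\one_{B(y,2R)}\|=o(N)$, uniformly in $y,U,U'$.
\item[(d)] (absence of resonances) Let $p$ be a self-adjoint $*$-polynomial with coefficients in $\mathbb Q+\mathrm i\mathbb Q$. Let $A_i$ and $V_i$ be the parts of $p(S)$ of degree $0$ and $1$ in the matrices $T_i^\sigma,T_i^{\sigma*}$ of the site $i$. There is $C>0$ such that for large $N$, all $i$ and all $\lambda\in N^{-1}\mathbb Z\cap[0,N]$, the projection $P=\one[A_i>\lambda]$ satisfies
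\[
\|PV_iP\|_2^2\le N^C\big(\loc_{R/2}(P)+e^{-R/C}\big)\Tr P .
\]
\end{enumerate}
\end{Cond}

\begin{theorem}\label{th:det}
Suppose that Assumption \ref{as:det} holds, and let $N\to\infty$ along a subsequence on which $\Theta_N$ converges to a compact set $\Theta$ in the Hausdorff metric. Then the Fock representation exists for every $\theta\in\Theta$, and for every $*$-polynomial $p$:
\begin{enumerate}
\item if $\theta(y_N)\to\theta$, then $\langle y_N|p(S)|y_N\rangle$ tends to the vacuum expectation of $p$ for the parameter $\theta$;
\item $\displaystyle\lim\|p(S)\|=\sup_{\theta\in\Theta}\|p\|_\theta$.
\end{enumerate}
\end{theorem}

We first prove the theorem inside balls.

\begin{Lem}\label{lem:local}
In the situation of Theorem \ref{th:det}, the Fock representations exist, assertion (1) holds, and
\[
\lim\max_y\|p(S)\one_{B(y,R)}\|=\sup_{\theta\in\Theta}\|p\|_\theta .
\]
\end{Lem}

\begin{proof}
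Fix a vertex $y$. Let $\mu=(a,s,\sigma)$, $\nu=(b,s',\tau)$ and $D_i=(K_i^{\sigma*}K_i^\tau)^{1-2s}$. Since $y$ is constant on each of $U_\mu$ and $U_\nu$, relations \eqref{eq:comm} give
\[
L_\mu L_\nu^*-q_{\mu\nu}L_\nu^*L_\mu
=\frac1n\sum_{\substack{i\in U_\mu,\ j\in U_\nu\\ i\ne j}}M_{ij}c_j^{\tau*}c_i^\sigma
+\frac1n\sum_{i\in U_\mu\cap U_\nu}D_i\big(1-(1+q_{\mu\nu})\nn_i\big),
\]
with $M$ as in (c). The first sum is four times the average of $\Phi(y,U_\mu\cap W,U_\nu\setminus W)$ over all $W\subset[N]$. On $B(y,2R)$ we have $\sum_i\nn_i\le2R$. So on this ball the right side equals $\delta_{\mu\nu}f_\mu+t_{\mu\nu}+o(1)$.

If $t_{\mu\nu}\neq0$ and $\mu'$ has third component $\sigma'$, then
\[
t_{\mu\nu}L_{\mu'}^*-k_{\mu\nu}L_{\mu'}^*t_{\mu\nu}=n^{-3/2}\sum_{i\in U_\mu,\ j\in U_{\mu'}}M'_{ij}\,c_j^{\sigma'*}D_i,
\]
where $\|M'\|=O(\sqrt N)$ by (a). On the ball, the row $(c_j^{\sigma'*})_j$ has norm at most $\sqrt{2R+1}$, and the column $(D_i)_i$ has norm at most $\sqrt N$. So this expression is $O(\sqrt{R/N})$.

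Thus \eqref{eq:rel} holds on $B(y,2R)$ up to $o(1)$, uniformly in $y$. Let $\beta_j$ be the squared norm of $L_\mu^*$ on the sphere of radius $j\le2R$ about $y$, and let $\beta_{-1}=0$. The first relation gives $\beta_j\le|q_{\mu\mu}|\beta_{j-1}+2$ for large $N$. Hence $L_\mu$ and $L_\mu^*$ are uniformly bounded on the ball.

Now take vertices $y_N$ and a free ultrafilter on our subsequence. In the ultraproduct of the Hilbert spaces, let $\K$ be the closed span of the bounded sequences supported in $B(y_N,R+j)$ for some fixed $j$. The matrices $L_\mu,L_\mu^*,t_{\mu\nu}$ induce bounded operators on $\K$ which satisfy \eqref{eq:rel} exactly, $f$ being the limit of the $f(y_N)$.

For $x\in B(y_N,2R)$, the pair $(f(y_N),\langle x|t|x\rangle)$ is within $O(R/N)$ of $\theta(x)$. So $(f,h)\in\Theta$ for every $h$ in the joint spectrum of the $t_{\mu\nu}$ on $\K$.

Given $\theta\in\Theta$, choose $y_N$ with $\theta(y_N)\to\theta$. The vector $(|y_N\rangle)\in\K$ generates a Fock representation with parameter $\theta$. As the ultrafilter is arbitrary, this proves existence, assertion (1), and the lower bound for the limit. For the upper bound choose $y_N$ to attain the maximum, and apply Proposition \ref{prop:Wold}.
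\end{proof}

The next lemma says that, without resonances, even a very sharp cutoff function of a matrix almost preserves a given coordinate. For a self-adjoint matrix $H$ we write $\mm(\lambda)=\Tr\one[H>\lambda]$.

\begin{Lem}\label{lem:SW}
Let $J$ be a self-adjoint unitary, and let $H=A+V_1+V_2+V_3$ with self-adjoint summands. Assume that $J$ commutes with $A$ and $V_2$ and anticommutes with $V_1$, that $\|V_k\|\le\eta^k$, and that $4\eta\le\delta\le1$. Let $w>0$ and $\lambda'\ge\lambda+2\delta$. Let $F$ be the continuous function which is $0$ below $\lambda'$, is $1$ above $\lambda'+w$, and is linear in between. If $P=\one[A>\lambda]$ satisfies $\|PV_1P\|_2\le\eta w\,\mm(\lambda'-w)^{1/2}$, then
\[
\|[J,F(H)]\|_2\le C\Big(\frac\eta\delta+\frac{\eta^3}{w\delta^2}\Big)\mm(\lambda'-w)^{1/2},
\]
where $C$ is an absolute constant.
\end{Lem}

\begin{proof}
We use two standard facts about self-adjoint matrices $B,B'$. First, $\|F(B)-F(B')\|_2\le\|B-B'\|_2/w$. Second, if $B\ge b+\delta$ and $B'\le b$, then the equation $BX-XB'=Y$ has the unique solution $X=\int_0^\infty e^{-sB}Ye^{sB'}ds$, and $\|X\|\le\|Y\|/\delta$.

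Write $\mm=\mm(\lambda'-w)$, $H_0=H-PV_1P$ and $V=V_1-PV_1P$. The first fact gives
\begin{equation}\label{eq:H0}
\|F(H)-F(H_0)\|_2\le\eta\,\mm^{1/2},\qquad\Tr\one[H_0>\lambda']\le\|F(H_0+w)\|_2^2\le4\mm .
\end{equation}
Let $P'=\one[A>\lambda+\delta]$. Then $V=V_1'+Y+Y^*$, where
\[
V_1'=(1-P')V(1-P'),\qquad Y=P'V_1(1-P).
\]
By the second fact there is $X=P'X(1-P)$ with $[A,X]=Y$ and $\|X\|\le\eta/\delta$. It anticommutes with $J$. The matrix $\Xi=X-X^*$ satisfies $[\Xi,A]=-Y-Y^*$, so Taylor's formula gives
\[
H':=e^{\Xi}H_0e^{-\Xi}=A+V_1'+V_2'+V_3',\qquad V_2'=V_2+[\Xi,V]+\tfrac12[\Xi,[\Xi,A]].
\]
Here $V_2'$ commutes with $J$, $\|V_2'\|\le C\eta^2/\delta$, and $\|V_3'\|\le C\eta^3/\delta^2$.

Let $\Pi=\one[H'>\lambda']$ and $X'=(1-P')\Pi$. The matrix $A+V_1'$ commutes with $P'$. On the range of $1-P'$ it is at most $\lambda+\delta+2\eta\le\lambda'-\delta/2$. Since
\[
X'H'-(A+V_1')X'=(1-P')(V_2'+V_3')\Pi,
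\]
the second fact gives $\|X'\|\le C\eta^2/\delta^2$. Therefore
\[
\|[J,H']\Pi\|=\|2JV_1'X'+[J,V_3']\Pi\|\le C\eta^3/\delta^2 .
\]
In an eigenbasis of $H'$, the entries of $[J,F(H')]$ are those of $[J,H']$ multiplied by difference quotients of $F$. These quotients are at most $1/w$, and vanish unless one of the two eigenvalues exceeds $\lambda'$. Hence
\[
\|[J,F(H')]\|_2^2\le2w^{-2}\|[J,H']\Pi\|^2\Tr\Pi .
\]
Finally, $\|F(H')-F(H_0)\|_2\le2\|\Xi\|(\Tr\Pi)^{1/2}$, and $\Tr\Pi\le4\mm$. Together with \eqref{eq:H0}, these estimates prove the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:det}]
By Lemma \ref{lem:local}, only the upper bound in (2) remains. It suffices to prove it for $H=(p^*p)(S)$ with $p$ as in (d), but not necessarily self-adjoint. Indeed, this shows that the $S_a^\sigma$ are bounded, and general coefficients follow by continuity.

Let $\Lambda=\sup_{\theta\in\Theta}\|p^*p\|_\theta$. Suppose that $\mm(\Lambda+5\e)\ge1$ for some $\e>0$ and arbitrarily large $N$. We work with such $N$, and $C,c>0$ denote constants independent of $N$. Put
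\[
\eta=N^{-0.49},\qquad\delta=N^{-0.1},\qquad w=\delta/(2N).
\]
For a site $i$, split $H$ into its parts of degree $0$, $1$, $2$ and at least $3$ in the matrices of that site. By (b), this splitting has the form required in Lemma \ref{lem:SW}, with $J=J_i$, $A=A_i$ and $V_1=V_i$. In particular $\|H-A_i\|\le3\eta<\delta$. By Lemma \ref{lem:local}, both $H$ and $A_i$ have norm at most $\Lambda+2\e$ on every ball of radius $R$. So \eqref{eq:decay} gives
\begin{equation}\label{eq:nolocal}
\loc_{R/2}\big(\one[H>\Lambda+3\e]\big)\le e^{-cR},\qquad\loc_{R/2}\big(\one[A_i>\Lambda+3\e]\big)\le e^{-cR}.
\end{equation}

We now choose two energies by the pigeonhole principle. On $[\Lambda+3\e,\Lambda+5\e]$ the function $\mm$ is nonincreasing, with values in $[1,2^N]$. This interval contains at least $c/\delta$ disjoint intervals $[\lambda-\delta,\lambda+3\delta]$ with $\lambda\in N^{-1}\mathbb Z$. For one of them,
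\[
\mm(\lambda-\delta)\le e^{CN^{0.9}}\mm(\lambda+3\delta).
\]
Next cut $[\lambda+2\delta,\lambda+3\delta]$ into $N$ intervals $[\lambda'-w,\lambda'+w]$. For one of them, $\mm(\lambda'-w)\le2\mm(\lambda'+w)$.

The projection $P_i=\one[A_i>\lambda]$ has trace at most $\mm(\lambda-\delta)$. By (d) and \eqref{eq:nolocal}, and because $R=N^{0.95}$,
\[
\|P_iV_iP_i\|_2^2\le e^{-cR}e^{CN^{0.9}}\mm(\lambda+3\delta)\le\eta^2w^2\,\mm(\lambda'-w).
\]
So Lemma \ref{lem:SW} applies at every site. The matrix $\xi=F(H)$ satisfies $\|\xi\|_2^2\ge\mm(\lambda'+w)\ge1$, and we get
\[
4\sum_{x,y}|x-y|\,|\xi_{xy}|^2=\sum_i\|[J_i,\xi]\|_2^2\le CN\Big(\frac\eta\delta+\frac{\eta^3}{w\delta^2}\Big)^2\|\xi\|_2^2\le N^{0.7}\|\xi\|_2^2 .
\]
Hence some nonzero column $\zeta=\xi|y\rangle$ satisfies $\sum_x|x-y|\,|\zeta_x|^2\le N^{0.7}\|\zeta\|^2$. All but a vanishing fraction of its mass lies in $B(y,R/2)$. But $\zeta$ is in the range of $\one[H>\Lambda+3\e]$, and this contradicts \eqref{eq:nolocal}.
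\end{proof}

\section{The almost sure convergence}

\subsection{Random matrix model}
We now draw the coefficients at random. Write $\kappa(i,j)=(\kappa_\sigma(i,j))_{\sigma\in[m]}$.

\begin{Cond}\label{as:rand}
The coefficients have modulus one and satisfy the following conditions.
\begin{enumerate}
\item (independence) The triples $(Q(i,j),\kappa(i,j),\kappa(j,i))$, $i<j$, are independent.
\item (real means) The numbers $q_{\sigma\tau}=\E\,Q_{\sigma\tau}(i,j)$ and, for $\sigma\ne\tau$, $k_{\sigma\tau}=\E\,\overline{\kappa_\sigma(i,j)}\kappa_\tau(i,j)$ are real and the same for all $i\ne j$.
\item (nondegeneracy) We have $|k_{\sigma\tau}|<1$. For some $\rho\in(0,1)$ and all $i<j$, almost surely $\big|\E[Q(i,j)\mid\kappa(i,j),\kappa(j,i)]\big|\le\rho$.
\end{enumerate}
\end{Cond}

Both arrays of means are then symmetric, and $|q_{\sigma\tau}|\le\rho$. The following is the main result of the paper.

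\begin{theorem}\label{th:main}
Under Assumption \ref{as:rand}, Assumption \ref{as:det} holds almost surely. Consequently, almost surely, along every subsequence on which $\Theta_N\to\Theta$ and for every $*$-polynomial $p$,
\[
\lim\|p(S)\|=\sup_{\theta\in\Theta}\|p\|_\theta .
\]
\end{theorem}

\begin{remark}
Some nondegeneracy is needed, since for $Q\equiv1$ and $\kappa\equiv1$ the norms diverge. The modulus of $Q$ matters as well. In \cite{E17} the $Q(i,j)$ are real and i.i.d.\ with $\E Q^2=1$. If they are not signs, then $|Q|>1$ with positive probability. In that case $S_N$ has an entry of modulus $N^{-1/2}\prod_{j<N}\max(1,|Q(j,N)|)$, which grows exponentially.
\end{remark}

\subsection{Stochastic estimates}
Let $\GG_i$ be the $\sigma$-field generated by all the $\kappa(j,l)$ and by the $Q(j,l)$ with $j,l\le i$. Given $\GG_{i-1}$, the variables $Q(i,j)$, $j<i$, are independent, and their means have modulus at most $\rho$. The same is true after any deterministic reordering of the sites.

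\begin{Lem}\label{lem:res}
Let the projection $P$ and the contractions $u,u'$ be $\GG_{i-1}$-measurable and preserve the coordinates $i,\dots,N$. If $u'$ has range at most $r/2$, then
\[
\E\big[\|PuT_iu'P\|_2^2\mid\GG_{i-1}\big]\le\big(\loc_r(P)+\rho^{r/2}\big)\Tr P .
\]
\end{Lem}

\begin{proof}
Write $T_i=\gamma\chi$, where $\gamma$ is a deterministic contraction and $\chi$ is diagonal with entries $\chi(x)=\prod_{j<i}Q(i,j)^{x_j}$. Put $A=\gamma^*u^*Pu\gamma$ and $B=u'Pu'^*$. Then
\[
\|PuT_iu'P\|_2^2=\sum_{x,x'}\overline{\chi(x)}\chi(x')A_{xx'}B_{x'x}.
\]
If $B_{x'x}\ne0$, then $x$ and $x'$ differ only in coordinates $j<i$. So the conditional mean of $\overline{\chi(x)}\chi(x')$ has modulus at most $\rho^{|x-x'|}$. Moreover $\|A\|_2^2,\|B\|_2^2\le\Tr P$, and
\[
\sum_{|x-x'|\le r/2}|B_{x'x}|^2\le\sum_x\|\one_{B(x,r/2)}u'P\|^2\,\big\|Pu'^*|x\rangle\big\|^2\le\loc_r(P)^2\Tr P .
\]
Apply the Cauchy--Schwarz inequality separately to the pairs with $|x-x'|\le r/2$ and to the others.
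\end{proof}

The next estimate resembles the matrix Bernstein inequality. The gain is that the logarithm of the dimension, called $s$ below, is absent from the variance term and enters the other term only through its square root.

\begin{Prop}\label{prop:multi}
Let $U=\{i_0,\dots,N\}$ and $\X\subset\{0,1\}^N$ be deterministic. For $i\in U$ let $X_i$ be the compression to $\X$ of $Y_i+Y_i^*$, where
\[
Y_i=\sum_{j=1}^Nz_{ij}\,u_{ij}T_iu'_{ij}.
\]
Assume that the scalars $z_{ij}$ are $\GG_i$-measurable with $|z_{ij}|\le2$. Assume that $u_{ij},u'_{ij}$ are $\GG_{i-1}$-measurable contractions of range at most $1$ which preserve all coordinates in $U$. Let $a,v\ge1$, $s\ge\max(\log|\X|,\log N)$ and $\e\in(0,1)$. If $N\ge N_0(\e,\rho)$, then the event
\[
\max_i\|X_i\|\le a,\qquad\Big\|\sum_iX_i^2\Big\|\le v^2,\qquad\Big\|\sum_iX_i\Big\|>N^\e(v+a\sqrt s)
\]
has probability at most $e^{-s}$.
\end{Prop}

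\begin{proof}
We start with two deterministic remarks. For $i\in U$, conjugation by $J_i$ changes the sign of $X_i$ and fixes the other summands. So any compression of $\sum_iX_i$ to a set of vertices has symmetric spectrum, and its norm dominates that of the same compression of any partial sum.

Next, relative to any vertex $y$ we have $X_i=X_i\nn_i+\nn_iX_i$. The Cauchy--Schwarz inequality gives, for $W\subset U$,
\begin{equation}\label{eq:CS}
\Big\|\one_{B(y,r)}\sum_{i\in W}X_i\,\one_{B(y,r)}\Big\|\le2\sqrt r\,\Big\|\sum_{i\in W}X_i^2\Big\|^{1/2}.
\end{equation}

Let $c>0$ be a small constant depending only on $\rho$, to be fixed below. Put
\begin{gather*}
\delta=4(v+a\sqrt s),\qquad r_l=N^{l\e/2},\qquad g=\lceil2c^{-1}N^{\e/2}\log N\rceil,\\
\omega_1=2v\sqrt{r_1},\qquad\omega_{l+1}=2\omega_l+(2g+6)\delta .
\end{gather*}
Let $\mathcal E_l$ be the event that $\max\|X_i\|\le a$, that $\|\sum X_i^2\|\le v^2$, and that the compression of $\sum X_i$ to each ball $B(y,r_l)$, $y\in\X$, has norm at most $\omega_l$. By \eqref{eq:CS}, the first two conditions imply $\mathcal E_1$. For $l=\lceil2/\e\rceil$ we have $r_l\ge N$ and $\omega_l\le N^\e\delta/4$. So it suffices to show that $\mathcal E_l\setminus\mathcal E_{l+1}$ has probability at most $e^{-2s}$.

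Write $r=r_l$ and $r'=r_{l+1}$. Fix $y\in\X$, and compress all the $X_i$ to $\X\cap B(y,r')$, keeping the notation. The bounds defining $\mathcal E_l$ remain valid, and the dimension is now less than $N^{2r'}$. Introduce the levels
\[
\lambda_j=2(\omega_l+2\delta)+j\delta,\qquad0\le j\le g .
\]
We build a matrix $Y$, starting from $Y=0$ and going through $i\in U$ in increasing order. At step $i$ put $P_j=\one[Y>\lambda_j]$. Call the step \emph{bad} if both of the following hold:
\begin{enumerate}
\item[(i)] the compression of $Y$ to each ball $B(y',r)$, $y'\in\X$, has norm at most $\omega_l+2\delta$;
\item[(ii)] $\|P_jX_iP_j\|_2^2>e^{-2cr}\Tr P_j$ for some $j<g$.
\end{enumerate}
At a bad step leave $Y$ unchanged. At any other step replace it by
\[
Y^+=Y+X_i-\frac4\delta X_i^2-\frac\delta N .
\]

\noindent\emph{Step 1: there are few bad steps.} Before step $i$, the matrix $Y$ is $\GG_{i-1}$-measurable, preserves the coordinates $i,\dots,N$, and has range at most $6$. A ball of radius $r/4$ which meets $\X$ lies in a ball of radius $r/2$ centred in $\X$. So (i) and \eqref{eq:decay} give $\loc_{r/4}(P_j)\le2^{-\lfloor r/12\rfloor}$. When (i) holds, Lemma \ref{lem:res} now yields
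\[
\E\big[\|P_jX_iP_j\|_2^2\mid\GG_{i-1}\big]\le16N^2\big(2^{-\lfloor r/12\rfloor}+\rho^{r/8}\big)\Tr P_j\le e^{-4cr}\Tr P_j .
\]
The last inequality fixes $c$; it holds for large $N$ because $r\ge N^{\e/2}$.

By Markov's inequality, each step is bad with conditional probability at most $ge^{-2cr}\le e^{-cr}/N$. The probability of at least $b$ bad steps is therefore at most $\binom Nb(e^{-cr}/N)^b\le e^{-crb}$. Summing over $y\in\X$, we see that outside an event of probability $e^{-2s}$ every $y$ has fewer than $3s/(cr)$ bad steps. On $\mathcal E_l$, inequality \eqref{eq:CS} then bounds the norm of the sum of the $X_i$ over the bad steps by
\[
2a\sqrt{3sr'/(cr)}\le g\delta .
\]

\noindent\emph{Step 2: the other steps.} We work on $\mathcal E_l$. The terms subtracted from $Y$ during the whole process have total norm at most $4v^2/\delta+\delta\le2\delta$. By the first remark, (i) holds at every step. So (ii) fails at every step which is not bad.

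Consider such a step and $1\le j\le g$. Write $X=X_i$, $P=P_{j-1}$ and $P^\perp=1-P$. For any vector $\zeta$ we have $\|XP\zeta\|^2\le2\|X\zeta\|^2+2a^2\|P^\perp\zeta\|^2$. Since $a\le\delta/4$,
\[
\langle\zeta,(X-PXP)\zeta\rangle\le\frac2\delta\|XP\zeta\|^2+\Big(\frac\delta2+a\Big)\|P^\perp\zeta\|^2\le\frac4\delta\|X\zeta\|^2+\delta\|P^\perp\zeta\|^2 .
\]
Consequently
\[
Y^+\le(Y+\delta P^\perp)+(PXP-\delta/N).
\]
The first bracket has exactly $\Tr P_j$ eigenvalues above $\lambda_j$. The second has at most $N^2\|PXP\|_2^2$ positive eigenvalues. By the min-max principle,
\[
\Tr\one[Y^+>\lambda_j]\le\Tr P_j+N^2e^{-2cr}\Tr P_{j-1}.
\]
Let $\mm_j$ be the largest value of $\Tr\one[Y>\lambda_j]$ during the process. Summing over the steps gives $\mm_j\le N^3e^{-2cr}\mm_{j-1}\le e^{-cr}\mm_{j-1}$. Hence $\mm_g<e^{-crg}N^{2r'}\le1$, and the final matrix satisfies $Y\le\lambda_g$.

Adding back the subtracted terms and the bad steps, we get $\sum_iX_i\le\lambda_g+2\delta+g\delta=\omega_{l+1}$. The spectrum is symmetric and $y$ is arbitrary, so $\mathcal E_{l+1}$ holds.
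\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
We check the four parts of Assumption \ref{as:det}. All exceptional probabilities below are summable in $N$, so the Borel--Cantelli lemma applies.

\smallskip\noindent\emph{Part (a).} The upper and lower triangular parts of the matrix in (a) have independent, bounded, centred entries. Their norms are $O(\sqrt N)$ outside an event of exponentially small probability \cite[Theorem 4.4.5]{V18}. The same holds for the matrices $M$ in (c).

\smallskip\noindent\emph{Part (b).} Apply Proposition \ref{prop:multi} on the whole cube to $X_i=T_i^\sigma+T_i^{\sigma*}$, with $a=1$, $v=\sqrt N$ and $s=N$. The matrix $\sum_iT_i^\sigma$ is a Fourier coefficient of $\sum_iX_i$ for the circle action in (G2). Hence
\begin{equation}\label{eq:lin}
\Big\|\sum_iT_i^\sigma\Big\|\le2N^{1/2+\e}
\end{equation}
with probability at least $1-e^{-N}$. By (G2) this implies (b).

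\smallskip\noindent\emph{Part (c).} Let $\e=0.01$, and let $\mathcal E$ be the event that $\|M\|\le C\sqrt N$ and that \eqref{eq:lin} holds for all $\sigma$. First fix $\ell=(y,U,U')$, and use (G1) to put the sites of $U$ last. For $i\in U$ let
\[
B_i^*=\sum_{j\in U'}M_{ij}c_j^{\tau*},\qquad X_i=B_i^*c_i^\sigma+c_i^{\sigma*}B_i .
\]
The $X_i$ leave $\X=B(y,2R)$ invariant and have the form required in Proposition \ref{prop:multi}. On $\mathcal E$, property (G2) gives $\|B_i\|\le a:=8N^{1/2+\e}$. The matrix $X_i$ is off-diagonal with respect to $\nn_i$, so $\|X_i\|\le a$ and $X_i^2\le B_i^*B_i+a^2\nn_i$. Also $\sum_iB_i^*B_i\le\|M\|^2\sum_j\nn_j$. Thus $\sum_iX_i^2\le v^2:=4Ra^2$ on $\X$.

Take $s=6R\log N$ and $\omega=N^\e(v+a\sqrt s)$. Then $\omega=O(N^{0.995}\sqrt{\log N})=o(N)$. Call $\ell$ \emph{exceptional} if $\|\Phi(\ell)\one_{B(y,2R)}\|>\omega$. The matrix $\Phi(\ell)$ is a Fourier coefficient of $\sum_iX_i$ for conjugation by $\prod_{i\in U}z^{\nn_i}$. So the probability that $\mathcal E$ holds and $\ell$ is exceptional is at most $e^{-s}$.

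A triple $\ell$ assigns one of six labels to each site, and $6^N$ is too large for a union bound. We use sampling instead. By Markov's inequality, outside an event of probability $e^{-s/2}$, on $\mathcal E$ the proportion of exceptional triples is at most $e^{-s/2}$. Fix such coefficients and an \emph{arbitrary} triple $\ell$.

Let $\ell'$ be a uniformly random triple, and let $W$ be the set of sites at which its labels agree with those of $\ell$. Each site belongs to $W$ independently with probability $1/6$. For either triple, identify a vertex with the set $z$ of coordinates in which it differs from the centre. Let $\Pi_W$ be the projection onto $\{z:z\subset W\}$.

The entries of $T_i^\sigma$ are products over the coordinates. So for $i\in W$, on the range of $\Pi_W$, the operators $c_i^\sigma$ of the two centres differ only by a constant phase. As $U$ and $U'$ are disjoint, each site occurs in $\Phi$ with a single upper index, and these phases can be removed by (G2). It follows that $\Pi_W\Phi(\ell)\Pi_W$ and $\Pi_W\Phi(\ell')\Pi_W$ are conjugate by a diagonal unitary.

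The matrix $\Phi(\ell)$ preserves $|z|$. Let $\zeta,\zeta'$ be unit vectors supported on $\{|z|=k\}$, where $k\le2R$. A nonzero entry of $\Phi(\ell)$ joins two sets whose union has $k+1$ elements. Averaging over $\ell'$ gives
\begin{align*}
6^{-k-1}|\langle\zeta',\Phi(\ell)\zeta\rangle|&=\big|\E_{\ell'}\langle\Pi_W\zeta',\Phi(\ell)\Pi_W\zeta\rangle\big|\\
&\le\omega\,\E_{\ell'}\|\Pi_W\zeta'\|\,\|\Pi_W\zeta\|+2N^2e^{-s/2}\le6^{-k}\omega+2N^{2-3R}.
\end{align*}
Hence $\|\Phi(\ell)\one_{B(y,2R)}\|\le6\omega+1$ for all $\ell$, which proves (c).

\smallskip\noindent\emph{Part (d).} Fix $i$ and $\lambda$, and use (G1) to make $i$ the last site. This changes none of the quantities in (d). Now $A_i$ is $\GG_{N-1}$-measurable and preserves the last coordinate. The matrix $V_i$ is a linear combination of boundedly many terms $uT_iu'$ and their adjoints, with deterministic coefficients of size $N^{O(1)}$. The contractions $u,u'$ have bounded range and satisfy the hypotheses of Lemma \ref{lem:res} with $r=R/2$.

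By that lemma and Markov's inequality, the estimate in (d) fails with probability at most $N^{-5}$ if $C$ is large. There are at most $2N^3$ pairs $(i,\lambda)$, and countably many polynomials. This completes the proof.
\end{proof}

\subsection{The limits}
It remains to find $\Theta$. We begin with the matrices of \cite{E17}. Let $Q(i,j)=Q(j,i)$ for $i<j$, and $\widetilde Q(i,j)$ for all $i\ne j$, be independent signs with mean $q\in(-1,1)$. Take $d=1$, $m=2$ and
\begin{equation}\label{eq:kappa}
\kappa_1(i,j)=1,\qquad\kappa_2(i,j)=Q(i,j)\widetilde Q(j,i).
\end{equation}
Then $S^1_1$ and $\alpha S^2_1$ are the sums $S_N$ and $S_N'$ of \cite{E17}, for the choice $\Psi_i\equiv\alpha$ of the weights there. We have
\[
q_{11}=q_{12}=q,\qquad q_{22}=q^3,\qquad k_{12}=q^2 .
\]
Every combination of the three signs attached to a pair has positive probability, so Assumption \ref{as:rand} holds.

Write $K_i(y)=\langle y|K_i^2|y\rangle$, where $2$ is the upper index. The parameter $\theta(y)$ carries the same information as the empirical law $\pi$ of the pairs $(y_i,K_i(y))\in\{0,1\}\times\{\pm1\}$. Its components are $f_s=\pi(s,1)+\pi(s,-1)$ and $h_s=\pi(s,1)-\pi(s,-1)$, for $s=0,1$. Let $\Ent(\pi)=-\sum\pi\log\pi$.

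\begin{Cor}\label{cor:E}
For these matrices, almost surely, $\lim_N\|p(S)\|=\sup_{\pi\in\Theta}\|p\|_\pi$ for every $*$-polynomial $p$, where
\[
\Theta=\{\pi:\Ent(\pi)\ge\log2\}\ \cup\ \{\pi:f_0=1,\ h_0=q^{2k}\text{ for some }k=0,1,2,\dots\}.
\]
\end{Cor}

\begin{proof}
We show that $\Theta_N\to\Theta$ almost surely. Put $b=\lceil\log^2N\rceil$, and let $|y|$ be the number of ones in $y$.

For fixed $y$, the signs $K_i(y)$ with $y_i=0$ are independent with mean $q^{2|y|}$. By Hoeffding's inequality and a union bound, $h_0=q^{2|y|}+o(1)$ uniformly over $|y|<b$. These vertices contribute the second set, together with the point $f_0=1$, $h_0=0$, whose entropy is $\log2$.

For the other vertices, condition on $Q$. The random functions $K_1(\cdot),\dots,K_N(\cdot)$ are then independent. If $|y|\ge b$, the mean of $K_i(y)$ has modulus at most $|q|^{b-1}$. So the vector $K(y)$ takes each value with probability $2^{-N}(1+O(N^{-10}))$. There are $e^{N\Ent(\pi)+O(\log N)}$ pairs $(y,K)$ with a given empirical law $\pi$, and polynomially many such laws. By the first moment bound, for each $\e>0$ eventually no vertex with $|y|\ge b$ has $\Ent(\pi)<\log2-\e$.

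Conversely, let $\pi$ have full support and $\Ent(\pi)>\log2$. Such laws are dense in the first set, by concavity. Choose possible empirical laws $\pi_N\to\pi$. Among the vertices whose weight is prescribed by $\pi_N$, select greedily a set with mutual distances at least $b$. It contains at least a fraction $(N+1)^{-b}$ of them.

For distinct $y,y'$ in this set, the means of $K_i(y)$, $K_i(y')$ and $K_i(y)K_i(y')$ have modulus at most $|q|^{b-1}$. So the pair $(K(y),K(y'))$ takes each value with probability $4^{-N}(1+O(N^{-10}))$. The number of selected vertices with law $\pi_N$ has mean $e^{N(\Ent(\pi)-\log2)+o(N)}$. By Chebyshev's inequality it vanishes with probability $O(N^{-10})$. We apply this to a countable dense set of laws $\pi$.
\end{proof}

The central limit theorem of \cite{E17} describes the isolated point $f_0=h_0=1$ of this set.

To obtain a self-adjoint model we make the second array symmetric. Let $Q(i,j)=Q(j,i)$ and $\widetilde Q(i,j)=\widetilde Q(j,i)$, $i<j$, be independent signs with mean $q\in(-1,1)$. Keep \eqref{eq:kappa}, and let $d$ be arbitrary. Assumption \ref{as:rand} holds with all $q_{\sigma\tau}=q$ and $k_{12}=q^2$. For $\alpha=\sin2\beta\in(-1,1)$ put
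\[
Z_a=\cos\beta\,(S_a^1+S_a^{1*})+\sin\beta\,(S_a^2+S_a^{2*}),\qquad a\in[d].
\]

\begin{Cor}\label{cor:B}
Almost surely, for every noncommutative polynomial $p$,
\begin{gather*}
\langle0|p(Z)|0\rangle\to\langle\Omega,p(G^{(1,\dots,1)})\Omega\rangle,\qquad2^{-N}\Tr p(Z)\to\langle\Omega,p(G^0)\Omega\rangle,\\
\|p(Z)\|\to\sup_{t\in[-1,1]^d}\|p(G^t)\| .
\end{gather*}
\end{Cor}

\begin{proof}
Put $t_a(y)=n^{-1}\sum_{i\in I_a}K_i(y)$. This is a linear function of $\theta(y)$, so it defines $t(\theta)\in[-1,1]^d$ for any limiting parameter $\theta$. In the corresponding Fock representation $Z_a=B_a+B_a^*$, where
\[
B_a=\sum_{s=0,1}\big(\cos\beta\,L_{a,s,1}+\sin\beta\,L_{a,s,2}\big),\qquad
B_aB_b^*-qB_b^*B_a=\delta_{ab}\big(1+\alpha t_a(\theta)q^{2\mathcal N}\big).
\]
This is \eqref{eq:BEH}. So the operators $B_a$ generate from $\Omega$ a copy of the representation which defines $G^{t(\theta)}$. Proposition \ref{prop:Wold}, applied to the $B_a$, gives the second inequality in
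\[
\|p(G^{t(\theta)})\|\le\|p(Z)\|_\theta\le\sup_t\|p(G^t)\| .
\]
We have $t(0)=(1,\dots,1)$. By Theorems \ref{th:det} and \ref{th:main}, it remains to show that the points $t(y)$ become dense in $[-1,1]^d$, and that $t(y)=o(1)$ for all but $o(2^N)$ vertices.

We have $K_i(y)=(-1)^{(Ay)_i}$, where $A$ is the symmetric matrix over $\mathbb F_2$ with $A_{ij}=1$ exactly when $i\neq j$ and $\kappa_2(i,j)=-1$. Reveal its principal corners one after another. The corank can increase only if the new column lies in the old column space, and then it increases by at most one. If the corank is $k$, this has probability at most $((1+q^2)/2)^k$, because $k$ entries of the column are determined by the others.

So almost surely the corank of $A$ is at most $b=\lceil\log^2N\rceil$ for large $N$. Every sign vector is then within distance $b$ of some $K(y)$, which gives density. Also $y\mapsto K(y)$ is at most $2^b$-to-one, so Hoeffding's inequality gives the second claim.
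\end{proof}

\begin{remark}\label{rem:outliers}
The three limits really differ. The limit of $\|\sum_aZ_a^2\|$ is at least $d(1+|\alpha|)$, as one sees from the vacuum expectation for $t=\pm(1,\dots,1)$. On the other hand, $\|\sum_a(G_a^0)^2\|\le d+C_q\sqrt d$ by Bo\.zejko's inequality \cite{Bo99}. For $\alpha\ne0$ and large $d$, the matrix $\sum_aZ_a^2$ therefore has eigenvalues beyond the support of its limiting eigenvalue distribution. Corollary \ref{cor:B} locates the largest of them in terms of the Gaussian operators of type B.
\end{remark}

Finally, take $m=1$ and $\kappa\equiv1$, and drop the upper index. Let $l_1,\dots,l_d,l'_1,\dots,l'_d$ be the annihilation operators of $2d$ orthonormal vectors on the $q$-Fock space. For $f\in[0,1]^d$ put
\[
C_a^f=\sqrt{1-f_a}\;l_a^*+\sqrt{f_a}\;l'_a .
\]
For $0<f_a<1$ these generalized $q$-circular operators generate a $q$-Araki--Woods algebra; see \cite{N06}.

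\begin{Cor}\label{cor:P}
Let the $Q(i,j)$, $i<j$, be i.i.d.\ on the unit circle with mean $q\in(-1,1)$. Almost surely, for all $*$-polynomials $p$,
\[
\|p(S_1,\dots,S_d)\|\to\sup_{f\in[0,1]^d}\|p(C^f)\|,\qquad
\|p(S_1+S_1^*,\dots,S_d+S_d^*)\|\to\|p(G^0)\| .
\]
In particular, the spectrum of $N^{-1/2}\sum_i(T_i+T_i^*)$ converges in the Hausdorff metric to the interval $[-2/\sqrt{1-q},\,2/\sqrt{1-q}\,]$.
\end{Cor}

\begin{proof}
Here $\theta(y)$ records only the proportions $f_a$ of ones in the blocks, so $\Theta_N\to[0,1]^d$. The operators $L_{a,0}=\sqrt{1-f_a}\,l_a$ and $L_{a,1}=\sqrt{f_a}\,l'_a$ form a representation which contains the Fock representation with parameter $f$. By Lemma \ref{lem:CCR} the two have the same norms. This proves the first limit.

For every $f$, the operators $L_{a,0}+L_{a,1}$ satisfy the $q$-commutation relations and annihilate $\Omega$. So Lemma \ref{lem:CCR} also gives the second limit. For one self-adjoint variable, convergence of the norms of all polynomials implies convergence of the spectra. The spectrum of a $q$-Gaussian variable is the stated interval.
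\end{proof}

For $Q(i,j)=e^{\pm\mathrm i\phi}$ with equal probabilities, the last matrix is Parisi's hypercube Hamiltonian with flux $\phi$. For every $0<\phi<\pi$ its ground state energy thus tends to $-2/\sqrt{1-\cos\phi}$. The numerical study \cite{JV20} found a gap above the ground state for $\phi<\pi/2$. In the present normalization, Corollary \ref{cor:P} shows that this gap tends to zero.

\medskip\noindent\textbf{Open problem.} The proof gives no rate of convergence. Find the order of the fluctuations of the extreme eigenvalues, and decide how it depends on the parameter $\theta$ which is responsible for the norm.

\end{document}
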